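\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{On nonconvex functionals with a load: in higher dimensions\\ existence of minimizers forces convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the functional $\int_\Omega (W(\nabla u)-fu)$, where $\Omega\subset\R^n$ and $W$ is continuous and superlinear. For $n=1$ it has a minimizer for all boundary values and all bounded loads $f$, whether $W$ is convex or not. We prove that for $n\ge2$ a minimizer exists for all affine boundary values and all $f\in C_c^\infty(\Omega)$ if and only if $W$ is convex. The same is true for local minimizers in $W^{1,p}$, $p<\infty$, and for arbitrarily small loads. The main case is that of a convex envelope which is locally affine wherever it differs from $W$, the usual hypothesis of the nonconvex existence theory. For such nonconvex $W$ with standard growth, existence holds for all loads in a Denjoy--Carleman class if and only if the class is quasianalytic. Moreover, for each Dirichlet datum and for the Neumann problem, the smooth loads without minimizers are dense in $L^s$ for $s<n$. For the double-well functional of Gao and Lu we obtain a small smooth load with no $W^{1,p}$-local minimizer for any $p\in[1,\infty]$.
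\end{abstract}

\section{Introduction}

In \cite{GaoLu} and \cite{LuGao}, Gao and Lu look for the local extrema of
\begin{equation}\label{I}
I_f(u):=\int_\Omega\big(W(\nabla u)-fu\big)
\end{equation}
for the double-well potential
\begin{equation}\label{dw}
W(\xi)=\tfrac{\nu}{2}\big(\tfrac12|\xi|^2-\lambda\big)^2\qquad(\nu,\lambda>0).
\end{equation}
Their load $f$ is continuous and small, has mean zero and changes sign once. In \cite{GaoLu} the set $\Omega$ is an interval. In \cite{LuGao} it is a spherical shell, $f$ and $u$ are radial, and the authors announce an essential difference between $n=1$ and $n\ge2$. Z\u{a}linescu \cite{Zal} showed that local extremality depends on the norm, that under the constraints of these papers there is no local minimizer in $C^1$, and that the radial problem behaves just like the one on an interval. It remains to see whether the dimension matters when $u$ runs through a Sobolev space and $f$ has no special form. We show that it does, for every nonconvex potential.

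On an interval, existence requires no convexity. Let $W$ be continuous and superlinear, $\int_a^bf=0$ and $F(x):=-\int_a^xf$. Then $I_f(u)=\int_a^b(W(u')-Fu')$, and one minimizes the integrand at each point. When $u(a)$ and $u(b)$ are prescribed, a minimizer exists for every bounded $f$ by Lyapunov's convexity theorem. Cellina and Colombo \cite{CelCol} proved this even for lower order terms which are concave in $u$.

To recall what is known for $n\ge2$, let $V:=W^{**}$ be the convex envelope of $W$ and let $D:=\{V<W\}$. We call $\xi\in D$ \emph{flat} if $V$ is affine on a neighborhood of $\xi$. Cellina \cite{Cel1,Cel2} and Friesecke \cite{Fri} settled the case of affine boundary values and $f=0$. In particular, there is no minimizer when the boundary slope belongs to $D$ and is not flat. This leads to the condition
\begin{equation}\label{A}
\text{every point of $D$ is flat,}\tag{A}
\end{equation}
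which (\ref{dw}) satisfies. Under (\ref{A}) and suitable growth assumptions the problem with $f=0$ is solvable for general boundary values (Sychev \cite{Syc}, Zagatti \cite{Zag}). Lower order terms were added by Celada and Perrotta \cite{CelPer}, Fonseca, Fusco and Marcellini \cite{FFM}, and Celada, Cupini and Guidorzi \cite{CCG1,CCG2}. Their theorems place further conditions on these terms, such as (piecewise) monotonicity in $u$, or a negligible boundary for the set where the force vanishes. In the opposite direction, one can destroy existence with a term like $|u-u_0|^2$, as in Bolza's example; see Ball and Murat \cite{BalMur} for a general result. That device uses the nonlinearity of the added term, and works also for $n=1$.

Our main result, Theorem \ref{main}, says that for $n\ge2$ a small smooth linear term is enough: \emph{$I_f$ has a minimizer for all affine boundary values and all $f\in C_c^\infty(\Omega)$ only when $W$ is convex}. So the one-dimensional theorem extends to no nonconvex potential at all. Theorem \ref{dense} shows that, when there is a flat point, nonexistence occurs for any given Dirichlet datum, as well as for the Neumann problem, on a dense set of loads. Theorem \ref{sharp} gives, under (\ref{A}), the exact conditions on the regularity of the loads and on their sets of sign changes which guarantee existence. In the last section we return to (\ref{dw}).

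The proof is based on the following observation. Near a flat point the relaxed material offers no resistance. However, a suitable load on a thin spherical shell, no matter how weak, forces every relaxed minimizer to be almost constant on that shell and creates no stress outside a slightly larger one. This fixes the mean of the gradient on the enclosed ball. Nested shells of small total volume then fix the gradient itself, at a value in $D$, on a Cantor set of positive measure. The argument needs $n\ge2$ because the shells must be connected. It uses the pyramids of \cite{Cel2,Fri} and Stampacchia's truncation method \cite{Sta}. The idea that a dense network of small volume can control Lipschitz functions is known from the study of intrinsic metrics; see Sturm \cite{Stu}.

\medskip

From now on $n\ge2$, $\Omega\subset\R^n$ is a bounded connected open set with Lipschitz boundary, and $W:\R^n\to\R$ is continuous with $W(\xi)/|\xi|\to\infty$ for $|\xi|\to\infty$. Then $V$ is finite and superlinear. For $f\in L^\infty(\Omega)$, the functionals $I_f$ and
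\[
J_f(u):=\int_\Omega\big(V(\nabla u)-fu\big)
\]
map $W^{1,1}(\Omega)$ into $(-\infty,\infty]$. The space of variations $X_p$ is $W_0^{1,p}(\Omega)$ for the Dirichlet problem and $W^{1,p}(\Omega)$ for the Neumann problem. In the latter case all loads are required to have mean zero. A function $u$ with $I_f(u)<\infty$ is a \emph{$W^{1,p}$-local minimizer} if $I_f(u)\le I_f(u+z)$ for all $z$ in a neighborhood of $0$ in $X_p$.

We write $u_\xi(x):=\xi\cdot x$, $B_r:=B(0,r)$, and $\osc_S v$ for the essential oscillation of $v$ on $S$. A \emph{shell} is a set $\{r'<|x-x_0|<r\}$ with $0<r'<r$, and its \emph{hole} is the open ball $B(x_0,r')$. A \emph{bump} is a nonnegative function in $C_c^\infty(\R^n)$ with integral $1$. For continuous $f$, the set of sign changes is
\[
\Sigma(f):=\Omega\cap\overline{\{f>0\}}\cap\overline{\{f<0\}}.
\]

\section{Study of the minimizers for affine boundary values}

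We begin by showing that, for $p<\infty$, there is no difference between local and global minimizers.

\begin{lemma}\label{local}
Let $p\in[1,\infty)$ and let $u$ be a $W^{1,p}$-local minimizer of $I_f$. Then $I_f(u)\le I_f(u+z)$ for every $z\in X_p$.
\end{lemma}

Proof. We may assume that $I_f(u+z)<\infty$. We use the standard slicing of $z$ by truncations. Partition $\R$ into intervals $A_1,\dots,A_m$ and set $z_j(x):=\int_0^{z(x)}1_{A_j}$. Then $z_j\in X_p$, $\sum z_j=z$ and $\nabla z_j=1_{\{z\in A_j\}}\nabla z$ a.e. Since the load term is linear,
\[
I_f(u+z)-I_f(u)=\sum_{j=1}^m\big(I_f(u+z_j)-I_f(u)\big).
\]
The measure $A\mapsto\int_{\{z\in A\}}|\nabla z|^p$ is finite and has no atoms. Hence all $\|z_j\|_{W^{1,p}}$ are as small as we wish if the two unbounded intervals are far from $0$ and the others are short. Then every term of the sum is nonnegative. \qed

In the next two statements we assume that
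\begin{equation}\label{N}
V\ge0,\qquad \overline B_\kappa\subset Z:=\{V=0\}\quad\text{for some }\kappa>0.
\end{equation}
The set $Z$ is convex and compact. We fix $R>0$ such that $|\xi|\le V(\xi)+R$ for all $\xi$.

\begin{lemma}\label{shell}
Assume (\ref{N}). Let $S,T$ be concentric shells with $\overline S\subset T$, and let $\varepsilon>0$. There exist $t_0>0$ and a finite linear combination $g$ of bumps with pairwise disjoint supports in $S$, with $\int g=0$, such that for every $t\in(0,t_0)$ the functional
\[
K_t:W^{1,1}(T)\to(-\infty,\infty],\qquad K_t(v):=\int_T\big(V(\nabla v)-tgv\big),
\]
has the following properties:

\emph{(a)} every minimizer $v$ satisfies $\osc_Sv\le\varepsilon$;

\emph{(b)} some minimizer has compact support in $T$ and values in $[0,\varepsilon]$.
\end{lemma}

Notice that no boundary condition is imposed on $\partial T$.

\medskip

Proof. We may assume that $\varepsilon<\kappa\dist(S,\partial T)$.

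\emph{Step 1: the choice of $g$.} Let
\[
L:=\Big\{v\in W^{1,1}(T)\ \Big|\ \int_Tv=0,\ \nabla v\in Z\text{ a.e.}\Big\}.
\]
Since $T$ is smooth and connected, $L$ is equi-Lipschitz and compact in $C(\overline T)$. Uniform convergence in $L$ implies weak$^*$ convergence of the gradients.

By Straszewicz's theorem, $Z$ is the closed convex hull of its exposed points. So there are distinct exposed points $\xi_1,\dots,\xi_m$ whose convex hull has $0$ in its interior. Choose $\tau_i\in\R^n$ such that $\tau_i\cdot\xi<\tau_i\cdot\xi_i$ for $\xi\in Z\setminus\{\xi_i\}$. The function $P(x):=(1+\min_i\xi_i\cdot x)_+$ is supported on a compact polytope $Q$. By Vitali's theorem, $S$ is covered up to a null set by disjoint sets $x_j+r_jQ\subset S$ with $r_j\le\varepsilon/4$. The function $z(x):=\sup_jr_jP((x-x_j)/r_j)$ is Lipschitz and vanishes outside $S$. It satisfies $0\le z\le\varepsilon/4$, and $\nabla z\in\{\xi_1,\dots,\xi_m\}$ a.e.\ in $S$.

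Set $\tau:=\tau_i$ on $S\cap\{\nabla z=\xi_i\}$ and $\Lambda(v):=\int_S\tau\cdot\nabla v$. Up to a constant $z$ belongs to $L$, so the maximizers of $\Lambda$ on $L$ are exactly the $v\in L$ with $\nabla v=\nabla z$ a.e.\ in $S$. As $S$ is connected, they satisfy $\osc_Sv\le\varepsilon/4$. By compactness,
\begin{equation}\label{gap}
\sup\{\Lambda(v)\mid v\in L,\ \osc_Sv\ge\varepsilon/2\}<\max_L\Lambda,
\end{equation}
with $\sup\emptyset=-\infty$.

Inequality (\ref{gap}) persists for every functional which is sufficiently close to $\Lambda$ uniformly on $L$. We make three such approximations. First, we replace $\tau$ by a field $\tau'\in C_c^\infty(S;\R^n)$ close to it in $L^1$. This gives the measure $-\operatorname{div}\tau'\,dx$, of total mass zero. Next, we cut its support into finitely many sets of small diameter and concentrate the mass of each set at one of its points. Finally, we replace each Dirac measure by a bump supported close to that point. The last two errors are uniformly small because $L$ is equi-Lipschitz. We get $g$ of the required form such that
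\begin{equation}\label{max}
\text{every maximizer $v$ of $w\mapsto\textstyle\int_Tgw$ on $L$ satisfies }\osc_Sv<\varepsilon/2.
\end{equation}

\emph{Step 2: proof of (a).} The functional $K_t$ is invariant under addition of constants. It has minimizers by Poincar\'e's inequality and the direct method. Suppose that (a) fails along a sequence $t_k\downarrow0$, and take minimizers $v_k$ with $\int_Tv_k=0$ and $\osc_Sv_k>\varepsilon$. Comparison with $0$ gives
\[
\int_TV(\nabla v_k)\le t_k\int_Tgv_k\le Ct_k\Big(\int_TV(\nabla v_k)+R|T|\Big),
\]
so $\int_TV(\nabla v_k)\to0$. Since $V$ is convex and superlinear, a subsequence converges weakly in $W^{1,1}(T)$ and strongly in $L^1(T)$ to some $v\in L$. For $w\in L$ we have
\[
-t_k\int_Tgv_k\le K_{t_k}(v_k)\le K_{t_k}(w)=-t_k\int_Tgw.
\]
Hence $v$ is one of the maximizers in (\ref{max}). To reach a contradiction it is enough to show that $\|v_k-v\|_\infty\to0$.

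For $s>0$ set $A_k(s):=\{v_k-v>s\}$ and $\Phi_k(s):=\int_T(v_k-v-s)_+$. Then $\Phi_k$ is Lipschitz and $\Phi_k'(s)=-|A_k(s)|$ for a.e.\ $s$. Comparing $v_k$ with $\min\{v_k,v+s\}$ and using $V(\nabla v)=0$, we get $\int_{A_k(s)}V(\nabla v_k)\le t_k\|g\|_\infty\Phi_k(s)$. Therefore
\[
\int_{A_k(s)}|\nabla(v_k-v)|\le2R|A_k(s)|+t_k\|g\|_\infty\Phi_k(s).
\]
Fix $s_0>0$. For large $k$ we have $|A_k(s)|\le|T|/2$ for all $s\ge s_0$. H\"older's inequality and the Sobolev inequality for functions vanishing on half of $T$ give
\[
\Phi_k(s)\le C|A_k(s)|^{1/n}\big(2R|A_k(s)|+t_k\|g\|_\infty\Phi_k(s)\big).
\]
For large $k$ the last term can be absorbed, whence $\Phi_k\le C(-\Phi_k')^{1+1/n}$ a.e.\ on $[s_0,\infty)$. So $(\Phi_k^{1/(n+1)})'\le-c$ a.e.\ on the part of this interval where $\Phi_k>0$, with $c>0$ independent of $k$. It follows that
\[
v_k-v\le s_0+c^{-1}\Phi_k(s_0)^{1/(n+1)}\quad\text{a.e.\ in }T,
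\]
and the right-hand side tends to $s_0$. Comparison with $\max\{v_k,v-s\}$ bounds $v-v_k$ in the same way. Since $s_0$ is arbitrary, (a) is proved.

\emph{Step 3: proof of (b).} Let $v$ be a minimizer. By (a), after adding a constant, $0\le v\le\varepsilon$ a.e.\ in $S$. Set
\[
\psi:=\big(\varepsilon-\kappa\dist(\cdot,S)\big)_+,\qquad\tilde v:=\min\{v_+,\psi\}.
\]
Then $\tilde v$ has compact support in $T$, takes values in $[0,\varepsilon]$ and equals $v$ on $S$. At almost every point, either $\nabla\tilde v=\nabla v$ or $|\nabla\tilde v|\le\kappa$. By (\ref{N}), $K_t(\tilde v)\le K_t(v)$. \qed

Property (b) allows us to load infinitely many disjoint shells without any interaction between them.

\begin{proposition}\label{cantor}
Assume (\ref{N}). Let $G\subset\Omega$ be open, $N\subset G$ compact, $0<\delta<|N|$ and $m\in\mathbb N$. There exist $f\in C_c^\infty(G)$ and a measurable set $E\subset N$ with
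\[
\int f=0,\qquad\|f\|_{C^m}<\delta,\qquad\Sigma(f)\subset N,\qquad|N\setminus E|<\delta,
\]
such that the functional $K(w):=\int_G(V(\nabla w)-fw)$ has a minimizer $\overline u$ on $W^{1,1}(G)$ with compact support in $G$, and every minimizer $w$ satisfies $\nabla w=0$ a.e.\ in $E$.
\end{proposition}

Proof. Set $G_0:=G$, and suppose that the open set $G_{k-1}$ is defined. By Vitali's theorem there are finitely many disjoint closed balls in $G_{k-1}$, with centers in $N$ and radii less than $1/k$, which cover $N\cap G_{k-1}$ up to a set of measure less than $2^{-k-1}\delta$. In each ball take a shell adjacent to its boundary, in such a way that these shells have total measure less than $2^{-k-1}\delta$. Let $G_k$ be the union of their holes.

Enumerate the shells of all generations as $T_1,T_2,\dots$. They are pairwise disjoint, they lie in a compact subset of $G$, and their radii tend to $0$. The set $E:=N\cap\bigcap_kG_k$ satisfies $|N\setminus E|<\delta$ and meets no $T_i$. Each of its points lies in the holes of infinitely many $T_i$.

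Choose a shell $S_i$ concentric with $T_i$ such that $\overline S_i\subset T_i$, and a concentric ball $U_i$, of radius $\rho_i$, with $\partial U_i\subset S_i$. Apply Lemma \ref{shell} with $\varepsilon_i:=\rho_i/i<1$ to get $g_i$. Take $t_i>0$ below the corresponding threshold and so small that $t_i\|g_i\|_{C^{m+i}}<2^{-i}\delta$. Then
\[
f:=\sum_it_ig_i
\]
belongs to $C_c^\infty(G)$, has mean zero and satisfies $\|f\|_{C^m}<\delta$. A point outside $N$ has a neighborhood which meets only finitely many $T_i$, and hence a neighborhood which meets the support of at most one bump. Thus $\Sigma(f)\subset N$.

Let $K^i(w):=\int_{T_i}(V(\nabla w)-t_ig_iw)$, and let $u_i$ be its minimizer from Lemma \ref{shell}(b), extended by zero. Since $K^i(u_i)\le0$ and $0\le u_i\le1$, we have $\int V(\nabla u_i)\le\delta|T_i|$ and $\int|\nabla u_i|\le(\delta+R)|T_i|$. So $\overline u:=\sum u_i$ converges in $W^{1,1}(G)$, has compact support, and $K(\overline u)$ is finite. For every $w\in W^{1,1}(G)$,
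\begin{equation}\label{split}
K(w)=\sum_iK^i(w)+\int_{G\setminus\bigcup T_i}V(\nabla w)\ge\sum_iK^i(u_i)=K(\overline u).
\end{equation}
Hence $\overline u$ minimizes $K$, and every minimizer $w$ of $K$ minimizes each $K^i$.

By Lemma \ref{shell}(a), such a $w$ satisfies $|w-c_i|\le\varepsilon_i$ a.e.\ in $S_i$ for some constant $c_i$. The same holds for its trace on $\partial U_i$. The divergence theorem gives
\[
\Big|\frac1{|U_i|}\int_{U_i}\nabla w\Big|\le\frac{n\varepsilon_i}{\rho_i}=\frac ni.
\]
Every point of $E$ belongs to infinitely many $U_i$, and $\rho_i\to0$. So $\nabla w$ vanishes at each of its Lebesgue points in $E$. \qed

\begin{remark}\label{bumps}
The bumps can be taken from any translation invariant family which contains bumps with arbitrarily small support. Once the $g_i$ are chosen, the $t_i$ can be decreased at will.
\end{remark}

To pass from $J_f$ to $I_f$ we use the classical formula
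\[
V(\xi)=\inf\Big\{\frac1{|Q|}\int_QW(\xi+\nabla z)\ \Big|\ z\in W_0^{1,\infty}(Q),\ |z|\le\varepsilon\Big\},
\]
valid for every open simplex $Q$ and every $\varepsilon>0$. See \cite[Chapter 6]{Dac}; the bound on $|z|$ is obtained by rescaling and covering. It implies that, for $v\in W^{1,1}(\Omega)$ with compact support,
\begin{equation}\label{relax}
\inf\{I_f(u_\xi+z)\mid z\in W_0^{1,\infty}(\Omega)\}\le J_f(u_\xi+v).
\end{equation}
Indeed, for piecewise affine $v$ one applies the formula on each simplex. A function in $C_c^\infty(\Omega)$ is a limit in $W^{1,\infty}$ of such functions. The general case follows by mollification, which does not increase $\int_\Omega V(\xi+\nabla v)$, by Jensen's inequality.

We can now prove the main result.

\begin{theorem}\label{main}
Let $n\ge2$ and let $W:\R^n\to\R$ be continuous and superlinear. For the Dirichlet problem, the four statements below are equivalent.

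\emph{(i)} $W$ is convex.

\emph{(ii)} $I_f$ has a minimizer on $u_0+W_0^{1,1}(\Omega)$ for all $u_0\in W^{1,\infty}(\Omega)$ and $f\in L^\infty(\Omega)$.

\emph{(iii)} $I_f$ has a minimizer on $u_\xi+W_0^{1,1}(\Omega)$ for all $\xi\in\R^n$ and $f\in C_c^\infty(\Omega)$.

\emph{(iv)} For each $\xi\in\R^n$ there are $m\in\mathbb N$ and $\delta>0$ with the following property: if $f\in C_c^\infty(\Omega)$, $\int f=0$ and $\|f\|_{C^m}<\delta$, then $I_f$ has a $W^{1,p}$-local minimizer in $u_\xi+W_0^{1,p}(\Omega)$ for some $p\in[1,\infty)$.
\end{theorem}

Proof. The direct method gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are obvious. Suppose that (iv) holds and that there exists $\xi\in D$. Let $\ell\le V$ be affine with $\ell(\xi)=V(\xi)$, and set
\begin{equation}\label{tilt}
V_\xi(\eta):=V(\xi+\eta)-\ell(\xi+\eta)\ge0.
\end{equation}
For $w\in W_0^{1,1}(\Omega)$, the value $J_f(u_\xi+w)$ differs from $\int_\Omega(V_\xi(\nabla w)-fw)$ by a constant. We claim that there is a load $f$ as in (iv) for which the last functional has a compactly supported minimizer $\overline u$ on $W_0^{1,1}(\Omega)$, while all its minimizers have zero gradient on a set of positive measure.

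If $\xi$ is flat, then $V_\xi$ satisfies (\ref{N}). The claim follows from Proposition \ref{cantor} with $G=\Omega$, with $N$ a closed ball, and with a smaller $\delta$ if necessary.

If $\xi$ is not flat, we argue as in \cite{Cel1,Fri} and take $f=0$, $\overline u=0$. Now $0$ is a boundary point of the convex set $\{V_\xi=0\}$, so this set lies in a half-space $\{\eta\mid e\cdot\eta\ge0\}$, $e\neq0$. A minimizer $w$ satisfies $e\cdot\nabla w\ge0$ and $\int_\Omega e\cdot\nabla w=0$. Thus $e\cdot\nabla w=0$, and so $w=0$. The claim is proved.

Let $u$ be the local minimizer given by (iv) for this $f$. By Lemma \ref{local} and (\ref{relax}),
\[
I_f(u)\le\inf_{z\in W_0^{1,\infty}(\Omega)}I_f(u_\xi+z)\le J_f(u_\xi+\overline u)\le J_f(u)\le I_f(u).
\]
So $u$ minimizes $J_f$, and therefore $\nabla u=\xi\in D$ on a set of positive measure. This contradicts $I_f(u)=J_f(u)$. Hence $D=\emptyset$, that is, $W$ is convex. \qed

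\section{Study of the minimizers for general boundary conditions}

In this section and the next one we assume that, for some $q\in(1,\infty)$ and $c,C>0$,
\begin{equation}\label{G}
c|\xi|^q-C\le W(\xi)\le C(1+|\xi|^q)\qquad\forall\xi\in\R^n.\tag{G}
\end{equation}
Then $V$ satisfies the same bounds. Let $\mathcal A:=u_0+X_q$ with $u_0\in W^{1,q}(\Omega)$, for either the Dirichlet or the Neumann problem. The functional $I_f$ is continuous on $\mathcal A$, and $X_p\cap X_q$ is dense in $X_q$. So, by Lemma \ref{local}, each $W^{1,p}$-local minimizer in $\mathcal A$ with $p<\infty$ minimizes $I_f$ on $\mathcal A$. We use three standard facts.

\smallskip

(F1) $J_f$ has a minimizer on $\mathcal A$, and $\min_{\mathcal A}J_f=\inf_{\mathcal A}I_f$ \cite[Chapter 9]{Dac}. Thus the minimizers of $I_f$ are the minimizers of $J_f$ with $\nabla u\notin D$ a.e.

\smallskip

(F2) If $u$ minimizes $J_f$ on $\mathcal A$, there is a measurable $\sigma$ with $\sigma\in\partial V(\nabla u)$ a.e.\ such that
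\begin{equation}\label{breg}
J_f(w)-J_f(u)=\int_\Omega\big[V(\nabla w)-V(\nabla u)-\sigma\cdot(\nabla w-\nabla u)\big]\qquad\forall w\in\mathcal A.
\end{equation}
This is the optimality condition for a continuous convex integral functional \cite{ET}. The integrand is nonnegative, and $|\sigma|\le C(1+|\nabla u|^{q-1})$.

\smallskip

(F3) Let $B$ be a ball and let $(v_k)$ be bounded in $W^{1,q}(B)$. Suppose that $v_k$ minimizes $\int_B(V(\nabla v)-h_kv)$ on $v_k+W_0^{1,q}(B)$, where $\|h_k\|_\infty\le1$. Then $(v_k)$ is bounded in a H\"older space on each compact subset of $B$ (Giaquinta and Giusti \cite{GG}; see also \cite[Chapter 7]{Giu}).

\smallskip

In the next two proofs $\xi$ is a flat point. We subtract $u_\xi$ from all functions in $\mathcal A$ and replace $V$ by the function $V_\xi$ from (\ref{tilt}). In this way $\xi$ becomes $0$ and (\ref{N}) holds. Apart from a constant, $J_f(w)$ then contains the additional term $\int_\Omega\nabla\ell\cdot\nabla w$. This term is linear, so (\ref{breg}) remains valid, and it is not affected by changes of $w$ on compact subsets of $\Omega$.

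We first show that a small change of the load produces a ball on which Proposition \ref{cantor} can be used.

\begin{proposition}\label{core}
Assume (\ref{G}) and let $\xi\in D$ be flat. Let $f_0\in C_c^\infty(\Omega)$ be a load, $s\in[1,n)$ and $\varepsilon>0$. There exist a load $f_1\in C_c^\infty(\Omega)$ with $\|f_1-f_0\|_s<\varepsilon$, a minimizer $u_1$ of $J_{f_1}$ on $\mathcal A$, and a ball $G\subset\Omega$ on which $f_1=0$ and $\nabla u_1=\xi$.
\end{proposition}

Proof. \emph{Step 1: penalization.} Let $u$ minimize $J_{f_0}$ on $\mathcal A$. We place the origin at a Lebesgue point of $|\nabla u|^q$ in $\Omega\setminus\operatorname{supp}f_0$, and consider only small $r>0$, with $\overline B_{3r}\subset\Omega\setminus\operatorname{supp}f_0$. Let $m_r$ be the mean of $u$ on $B_{3r}$. Take $\eta_r\in C_c^\infty(B_{3r};[0,1])$ with $\eta_r=1$ on $B_{2r}$ and $|\nabla\eta_r|\le2/r$, and set $\hat u_r:=u+\eta_r(m_r-u)$. Poincar\'e's inequality and (\ref{breg}) give
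\[
J_{f_0}(\hat u_r)-J_{f_0}(u)\le C\int_{B_{3r}}(1+|\nabla u|^q)\le Cr^n.
\]

Let $A:=B_2\setminus\overline B_1$. Choose functions $\varphi_i\in C_c^\infty(A)$, $i\geq1$, of mean zero which are dense among the functions of mean zero in $L^{q/(q-1)}(A)$. For $k\ge1$ let $w=w_{k,r}$ minimize on $\mathcal A$ the convex functional
\[
J_{f_0}(w)+kr^n\sum_{i=1}^ka_i(w)^2,\qquad a_i(w):=\frac1r\int_A\varphi_i(y)w(ry)\,dy.
\]
As $\hat u_r$ is constant on $B_{2r}$, we have $a_i(\hat u_r)=0$, and so
\[
\big(J_{f_0}(w)-J_{f_0}(u)\big)+kr^n\sum_{i=1}^ka_i(w)^2\le Cr^n.
\]
Both terms are nonnegative. Restricting the integral in (\ref{breg}) to $B_{2r}$ and using (\ref{G}) and Young's inequality, we obtain
\begin{equation}\label{bounds}
\int_{B_{2r}}|\nabla w|^q\le Cr^n,\qquad\sum_{i=1}^ka_i(w)^2\le\frac Ck,
\end{equation}
with $C$ independent of $k$ and $r$.

Because $J_{f_0}$ is convex and the penalty is differentiable, $w$ also minimizes $J_{f_0+h}$ on $\mathcal A$, where
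\[
h(x)=h_{k,r}(x):=-\frac{2k}r\sum_{i=1}^ka_i(w)\varphi_i(x/r).
\]
This function belongs to $C_c^\infty(rA)$, has mean zero, and satisfies $\|h\|_s\le C(k)r^{n/s-1}$. Since $s<n$, we can fix $r=r_k$ so that $\|h_{k,r_k}\|_s<\varepsilon$.

\emph{Step 2: passage to the limit.} Set $v_k(y):=r_k^{-1}w_{k,r_k}(r_ky)-c_k$, with $c_k$ chosen so that $\int_Av_k=0$. By (\ref{bounds}), a subsequence converges weakly in $W^{1,q}(B_2)$ to some $v$ with $\int_A\varphi_iv=0$ for all $i$. Hence $v=0$ on $A$, and $v|_{B_1}\in W_0^{1,q}(B_1)$. There is no load on $B_{r_k}$, so $v_k$ minimizes $\int_{B_1}V(\nabla\,\cdot\,)$ for its own boundary values. By (F3), $v_k\to v$ locally uniformly in $B_1$.

Let $\eta\in C_c^\infty(B_1;[0,1])$. Where $\eta>0$, the gradient of $(1-\eta^q)v_k$ is the convex combination
\[
(1-\eta^q)\nabla v_k+\eta^q\big(-qv_k\nabla\eta/\eta\big).
\]
By (\ref{N}) and (\ref{G}) we have $V\le C|\cdot|^q$. Comparing $v_k$ with $(1-\eta^q)v_k$ therefore gives
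\[
\int_{B_1}\eta^qV(\nabla v_k)\le C\int_{B_1}|v_k|^q|\nabla\eta|^q.
\]
By lower semicontinuity the same inequality holds for $v$. Take $\eta=1$ on $B_{1-\rho}$ with $|\nabla\eta|\le2/\rho$. Since $v\in W_0^{1,q}(B_1)$, the right-hand side is at most $C\int_{B_1\setminus B_{1-\rho}}|\nabla v|^q$, which tends to $0$ with $\rho$. So $\nabla v\in Z$ a.e. In particular, $v$ is continuous on $\overline B_1$ and vanishes on $\partial B_1$.

\emph{Step 3: truncation.} It follows that $v$ attains its maximum or its minimum over $\overline B_1$ at some $y_0\in B_1$. The two cases are symmetric, and we treat the first. Take $\rho>0$ with $\overline B(y_0,3\rho)\subset B_1$ and set
\[
\psi(y):=v(y_0)-\kappa\rho+\kappa\big(|y-y_0|-\rho\big)_+.
\]
Fix $k$ so large that $v_k<\psi$ near $\partial B(y_0,3\rho)$ and $v_k>\psi$ near $y_0$. Replace $v_k$ by $\min\{v_k,\psi\}$ in $B(y_0,3\rho)$. By (\ref{N}) this does not increase $\int V(\nabla v_k)$, and the new function is constant near $y_0$. Scaling back, we obtain $u_1$ and $G$ for the load $f_1:=f_0+h_{k,r_k}$. \qed

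\begin{theorem}\label{dense}
Assume (\ref{G}) and that $D$ contains a flat point. Fix a Dirichlet datum $u_0\in W^{1,q}(\Omega)$, or consider the Neumann problem. Let $\mathcal N$ be the set of loads $f\in C_c^\infty(\Omega)$ for which $I_f$ has no $W^{1,p}$-local minimizer in $\mathcal A$ for any $p\in[1,\infty)$. Then, for every $s\in[1,n)$, the set $\mathcal N$ is dense in $L^s(\Omega)$ (in its subspace of functions of mean zero for the Neumann problem).
\end{theorem}

Proof. It is enough to approximate a load $f_0\in C_c^\infty(\Omega)$. Take $f_1,u_1,G$ from Proposition \ref{core}. With our normalization, $\nabla u_1=0$ on $G$ and $\partial V(0)=\{0\}$. So (\ref{breg}) gives
\[
J_{f_1}(w)-J_{f_1}(u_1)\ge\int_GV(\nabla w)\qquad\forall w\in\mathcal A.
\]
Apply Proposition \ref{cantor} in $G$. We get a load $f_2$ with $\|f_2\|_s<\varepsilon$, together with $K$, $\overline u$ and a set $E$ of positive measure. For $f:=f_1+f_2$ and $w\in\mathcal A$,
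\[
J_f(w)\ge J_{f_1}(u_1)+K(w)\ge J_{f_1}(u_1)+K(\overline u).
\]
Equality holds throughout for $w=u_1+\overline u$, because $u_1$ is constant on $G$, $f_1=0$ on $G$ and $\int f_2=0$. Hence the restriction to $G$ of any minimizer of $J_f$ minimizes $K$. In the original variables, its gradient equals $\xi\in D$ a.e.\ in $E$. By (F1), $I_f$ has no minimizer on $\mathcal A$, and so $f\in\mathcal N$. \qed

When $D$ is nonempty and has no flat point, Theorem \ref{main} gives nonexistence for suitable affine data. We have not decided whether, in that case, a smooth load without minimizers exists for every prescribed boundary datum.

\section{Discussion of the existence theorems under condition (A)}

Theorem \ref{main} shows that the conditions on lower order terms recalled in the Introduction cannot simply be dropped, even for a smooth linear term. We now determine how far they can be weakened. The positive half is the next proposition. It is a variant of the results of \cite{CelPer,FFM,CCG2}, and its proof follows the method of local perturbations used there and in \cite{Syc,Zag}.

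\begin{proposition}\label{exist}
Assume (\ref{A}) and (\ref{G}). If the load $f$ is bounded and continuous and $|\Sigma(f)|=0$, then $I_f$ has a minimizer on $\mathcal A$.
\end{proposition}

Proof. Let $u_1$ minimize $J_f$ on $\mathcal A$. The minimizers lying in $u_1+W_0^{1,q}(\Omega)$ form a weakly compact set. Let $u$ maximize $\int_\Omega u$ on this set. By (F1), it is enough to show that $\nabla u\notin D$ a.e.

Otherwise there is an $L^q$-Lebesgue point $x_0\notin\Sigma(f)$ of $\nabla u$ with $\xi:=\nabla u(x_0)\in D$. We take $x_0=0$. By (\ref{A}), there is an affine $\ell\le V$ which equals $V$ on some ball $\overline B(\xi,\kappa)$. Let $m_r$ be the mean of $u$ on $B_{2r}$. As $r\to0$, the functions $r^{-1}(u(ry)-m_r)$ converge to $\xi\cdot y$ in $W^{1,q}(B_2)$. They are minimizers for the loads $rf(ry)$, so by (F3) the convergence is uniform on $\overline B_1$. Thus, for all small $r$, we have $|u-m_r-u_\xi|<\kappa r/4$ on $B_r$, and either $f\ge0$ on $B_r$ or $f\le0$ on $B_r$.

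Set $\psi_\pm(x):=m_r+\xi\cdot x\pm\kappa(r/2-|x|)$. Define $w_+:=\max\{u,\psi_+\}$ and $w_-:=\min\{u,\psi_-\}$ on $B_r$, and $w_\pm:=u$ elsewhere. Then $w_\pm=u$ outside $B_{3r/4}$, and $w_-<u<w_+$ on $B_{r/4}$. Moreover, $(V-\ell)(\nabla w_\pm)\le(V-\ell)(\nabla u)$ a.e.\ and $\int_\Omega\ell(\nabla w_\pm)=\int_\Omega\ell(\nabla u)$. Hence
\[
J_f(w_\pm)\le J_f(u)-\int_{B_r}f\,(w_\pm-u).
\]
If $f\ge0$ on $B_r$, then $w_+$ is a minimizer with $\int w_+>\int u$, a contradiction. If $f\le0$ on $B_r$, the inequality for $w_-$ forces $f=0$ on $B_{r/4}$, and the first case applies with a smaller $r$. \qed

Let $(M_k)_{k\ge0}$ be a positive logarithmically convex sequence with $M_0=1$. The Denjoy--Carleman class $C\{M_k\}$ consists of the $f\in C^\infty(\Omega)$ for which there are $C,h>0$ with $\|\partial^\alpha f\|_\infty\le Ch^{|\alpha|}M_{|\alpha|}$ for all $\alpha$. Let us call a load \emph{good} if $I_f$ has a minimizer on $u_0+W_0^{1,q}(\Omega)$ for every $u_0\in W^{1,q}(\Omega)$.

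\begin{theorem}\label{sharp}
Let $W$ be nonconvex and satisfy (\ref{A}) and (\ref{G}).

\emph{(a)} Let $N\subset\Omega$ be measurable. All bounded continuous loads with $\Sigma(f)\subset N$ are good if and only if $|N|=0$. The same is true for loads in $C_c^\infty(\Omega)$.

\emph{(b)} All loads in $C\{M_k\}$ are good if and only if $\sum_{k\ge1}M_{k-1}/M_k=\infty$, that is, if and only if the class is quasianalytic.
\end{theorem}

Proof. (a) If $|N|=0$, use Proposition \ref{exist}. If $|N|>0$, take $\xi\in D$ and apply Proposition \ref{cantor} to $V_\xi$, with $G=\Omega$ and a compact subset of $N$ of positive measure. As in the proof of Theorem \ref{main}, the resulting load admits no minimizer for $u_0=u_\xi$.

(b) Suppose that the series diverges, and let $f\in C\{M_k\}$. The gradient of a smooth function vanishes a.e.\ on its zero set. So, if $|\{f=0\}|>0$, then $f$ and all its derivatives vanish at some point. By the Denjoy--Carleman theorem \cite[Section 1.3]{Hor}, applied on segments, the set of such points is open. It is also closed in $\Omega$, whence $f=0$. In all cases $|\Sigma(f)|=0$, and $f$ is good.

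Suppose now that the series converges. By \cite[Theorem 1.3.5]{Hor}, for each positive nonincreasing summable sequence $(a_j)_{j\ge0}$ there is a bump $\beta$ on $\R$, supported in $[0,\sum a_j]$, with $|\beta^{(k)}|\le2^k/(a_0\cdots a_k)$. For $\eta>0$ take $a_0:=\eta$ and $a_j:=\min\{\eta,2M_{j-1}/M_j\}$. Then $|\beta^{(k)}|\le C(\eta)M_k$ for all $k$, and $\sum a_j\to0$ as $\eta\to0$. Since $M_jM_k\le M_{j+k}$, tensor products give bumps on $\R^n$ with arbitrarily small support whose derivatives of order $k$ are $O(M_k)$. By Remark \ref{bumps}, we can use these bumps in Proposition \ref{cantor} and require $t_i\|\partial^\alpha g_i\|_\infty\le2^{-i}M_{|\alpha|}$ for all $\alpha$. The resulting load belongs to $C\{M_k\}$ and is not good. \qed

In particular, loads which are analytic on a neighborhood of $\overline\Omega$ are good, while every Gevrey class of order greater than $1$ contains loads which are not. The latter are dense in the sense of Theorem \ref{dense}, but they are exceptional. Indeed, for bounded continuous $f$, Proposition \ref{exist} shows that $f+t$ is good for all but countably many $t\in\R$.

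\section{Discussion of the double-well problem of Gao and Lu}

Let $W$ be given by (\ref{dw}). Then
\[
V(\xi)=\tfrac\nu2\big(\tfrac12|\xi|^2-\lambda\big)_+^2,\qquad D=\{|\xi|^2<2\lambda\}.
\]
Conditions (\ref{A}) and (\ref{N}) hold, and so does (\ref{G}) with $q=4$. For this potential the restriction $p<\infty$ can be removed.

\begin{theorem}\label{gl}
Let $n\ge2$, $m\in\mathbb N$ and $\delta>0$, and let $W$ be given by (\ref{dw}). There exist $f\in C_c^\infty(\Omega)$ with $\int f=0$ and $\|f\|_{C^m}<\delta$, and a set $E\subset\Omega$ with $|\Omega\setminus E|<\delta$, such that both for $\mathcal A=W^{1,4}(\Omega)$ and for $\mathcal A=W_0^{1,4}(\Omega)$:

\emph{(a)} $I_f$ has no $W^{1,p}$-local minimizer in $\mathcal A$ for any $p\in[1,\infty]$;

\emph{(b)} every minimizing sequence $(u_k)$ satisfies $\nabla u_k\rightharpoonup0$ in $L^4(E)$ and $|\nabla u_k|^2\to2\lambda$ in $L^2(E)$.
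\end{theorem}

Proof. We may assume that $\delta<|\Omega|$. Apply Proposition \ref{cantor} with $G=\Omega$, a compact set $N$ with $|\Omega\setminus N|<\delta/2$, and $\delta/2$ in place of $\delta$. For both choices of $\mathcal A$, the minimum of $J_f$ is $J_f(\overline u)$, and the gradient of every minimizer vanishes a.e.\ in $E$. By (F1), $I_f$ has no minimizer. This gives (a) for $p<\infty$.

Let $u\in\mathcal A$ be a $W^{1,\infty}$-local minimizer. The first variation of $I_f$ at $u$ vanishes on $X_\infty$, and by density on $X_4$. The second variation is nonnegative. Test it with $k^{-1}\zeta(x)\sin(ke\cdot x)$, where $\zeta\in C_c^\infty(\Omega)$ and $e\neq0$, and let $k\to\infty$. We get $\int\zeta^2\,\nabla^2W(\nabla u)e\cdot e\ge0$, and hence the Legendre condition $\nabla^2W(\nabla u)\ge0$ a.e. Now
\[
\nabla^2W(\xi)=\nu\big(\tfrac12|\xi|^2-\lambda\big)\mathrm{Id}+\nu\,\xi\otimes\xi.
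\]
Since $n\ge2$, there are directions orthogonal to $\xi$, so $|\nabla u|^2\ge2\lambda$ a.e. (Lu and Gao \cite{LuGao} had noticed that the second variation behaves differently for $n\geq2$.) On $\{|\xi|^2\ge2\lambda\}$ the functions $W$ and $V$ agree, together with their gradients. Therefore
\begin{equation}\label{support}
W(\eta)\ge W(\nabla u)+\nabla W(\nabla u)\cdot(\eta-\nabla u)\qquad\forall\eta\in\R^n,\text{ a.e.\ in }\Omega.
\end{equation}
Together with the vanishing of the first variation, this shows that $u$ minimizes $I_f$ on $\mathcal A$, a contradiction.

For (b), notice that $(u_k)$ is bounded in $W^{1,4}(\Omega)$ up to additive constants and that its weak cluster points minimize $J_f$. So $\nabla u_k\rightharpoonup0$ in $L^4(E)$. Splitting the integral as in (\ref{split}) gives $I_f(u_k)\ge J_f(\overline u)+\int_EW(\nabla u_k)$. Hence $\int_EW(\nabla u_k)\to0$, which is the second assertion. \qed

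The argument for $p=\infty$ does not depend on the load or on the boundary datum. So, for the potential (\ref{dw}), Theorem \ref{dense} also holds with $p\in[1,\infty]$.

This potential shows, too, that Theorem \ref{dense} fails for $n<s<\infty$. Let $\Omega$ be smooth and $u_0=u_\xi$ with $|\xi|^2>2\lambda$. For small $\|f\|_s$, the implicit function theorem in $W^{2,s}(\Omega)$ gives a solution of the Euler--Lagrange equation with $|\nabla u|^2>2\lambda$. By (\ref{support}) it is a minimizer. We leave the case $s=n$ open.

Finally, let us compare Theorem \ref{gl} with \cite{Zal}. The absence of local minimizers proved there is caused by the constraints $u\in C^1[a,b]$ and $u'(a)=u'(b)=0$. In $W^{1,4}(a,b)$ a global minimizer exists for every continuous load of mean zero, by the pointwise minimization recalled in the Introduction. The same argument applies to the radial problem on a shell. Theorem \ref{gl} holds in the full energy space, also on the shell of \cite{LuGao}, and for loads which satisfy the balance and smallness conditions of that paper. The difference between $n=1$ and $n\ge2$ is thus real, and it concerns existence itself. It appears when the load is no longer radial and is allowed to change sign on a set of positive measure.

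\begin{thebibliography}{99}

\bibitem{BalMur} J.M. Ball, F. Murat, $W^{1,p}$-quasiconvexity and variational problems for multiple integrals, J. Funct. Anal. 58 (1984), 225--253.

\bibitem{CCG1} P. Celada, G. Cupini, M. Guidorzi, A sharp attainment result for nonconvex variational problems, Calc. Var. Partial Differential Equations 20 (2004), 301--328.

\bibitem{CCG2} P. Celada, G. Cupini, M. Guidorzi, Existence and regularity of minimizers of nonconvex integrals with $p$--$q$ growth, ESAIM Control Optim. Calc. Var. 13 (2007), 343--358.

\bibitem{CelPer} P. Celada, S. Perrotta, Minimizing non convex, multiple integrals: a density result, Proc. Roy. Soc. Edinburgh Sect. A 130 (2000), 721--741.

\bibitem{Cel1} A. Cellina, On minima of a functional of the gradient: necessary conditions, Nonlinear Anal. 20 (1993), 337--341.

\bibitem{Cel2} A. Cellina, On minima of a functional of the gradient: sufficient conditions, Nonlinear Anal. 20 (1993), 343--347.

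\bibitem{CelCol} A. Cellina, G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7 (1990), 97--106.

\bibitem{Dac} B. Dacorogna, Direct Methods in the Calculus of Variations, 2nd ed., Springer, 2008.

\bibitem{ET} I. Ekeland, R. Temam, Convex Analysis and Variational Problems, North-Holland, 1976.

\bibitem{FFM} I. Fonseca, N. Fusco, P. Marcellini, An existence result for a nonconvex variational problem via regularity, ESAIM Control Optim. Calc. Var. 7 (2002), 69--95.

\bibitem{Fri} G. Friesecke, A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems, Proc. Roy. Soc. Edinburgh Sect. A 124 (1994), 437--471.

\bibitem{GaoLu} D.Y. Gao, X. Lu, On the extrema of a nonconvex functional with double-well potential in 1D, Z. Angew. Math. Phys. 67 (2016), article 62.

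\bibitem{GG} M. Giaquinta, E. Giusti, On the regularity of the minima of variational integrals, Acta Math. 148 (1982), 31--46.

\bibitem{Giu} E. Giusti, Direct Methods in the Calculus of Variations, World Scientific, 2003.

\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.

\bibitem{LuGao} X. Lu, D.Y. Gao, On the extrema of a nonconvex functional with double-well potential in higher dimensions, arXiv:1607.03995.

\bibitem{Sta} G. Stampacchia, Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, Ann. Inst. Fourier 15 (1965), 189--258.

\bibitem{Stu} K.-T. Sturm, Is a diffusion process determined by its intrinsic metric?, Chaos Solitons Fractals 8 (1997), 1855--1860.

\bibitem{Syc} M.A. Sychev, Characterization of homogeneous scalar variational problems solvable for all boundary data, Proc. Roy. Soc. Edinburgh Sect. A 130 (2000), 611--631.

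\bibitem{Zag} S. Zagatti, Minimization of functionals of the gradient by Baire's theorem, SIAM J. Control Optim. 38 (2000), 384--399.

\bibitem{Zal} C. Z\u{a}linescu, On D.Y. Gao and X. Lu paper ``On the extrema of a nonconvex functional with double-well potential in 1D'', arXiv preprint, December 2016.

\end{thebibliography}

\end{document}
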